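# Efficient learning to rank under query-dependent label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance labels are more reliable for some queries than for others, and most queries have too few labels for their noise to be estimated. We show that this does not prevent efficient learning. Suppose that one linear scorer orders the relevance grades of every query with a margin. Each query may have its own unknown document distribution and its own unknown class-conditional noise, provided that higher grades do not receive lower labels on average. For any fixed number of grades, we give a polynomial-time algorithm that reaches any desired excess risk from a number of comparisons per query that depends on neither the dimension nor the margin.

For binary relevance we find the exact tradeoff. With $r\ge3$ comparisons per query, the smallest excess risk that an efficient statistical query algorithm can guarantee is

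$$\Phi_r=\max_{0\le\lambda\le1}\frac{\lambda}{1+T_r(1+2\lambda)}\sim\frac{0.2196\ldots}{r^2},$$

where $T_r$ is the Chebyshev polynomial. With fewer comparisons than grades, no such algorithm can guarantee any improvement over a constant scorer. Empirical risk minimization needs only one comparison per query, so both barriers are computational.

## 1 Introduction

Ranking data is collected one query at a time. Queries go to different assessors, attract different users and differ in ambiguity, so their labels are corrupted in different ways.

Haddad [12] studied ranking losses that preserve the order of scoring functions under class-conditional noise, and deduced that empirical risk minimization (ERM) is consistent for them. His analysis assumes binary relevance and a noise level common to all queries, and he leaves the removal of both assumptions open. The symmetrized losses he proposes are also non-convex, so consistency does not yield an efficient algorithm.

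In this work, we address these three issues for linear scorers with a margin. Our main result is that a constant number of comparisons per query suffices for polynomial-time learning under query-dependent noise, for any fixed number of grades (Theorem 5). The algorithm is told nothing about the noise, and no document needs to be labeled twice.

The key step is to multiply together several comparisons from the same query, in a way that cancels its unknown noise. With binary relevance, three comparisons already produce a scorer that ranks almost every informative query either nearly perfectly or nearly backwards. Further comparisons remove the backward queries (Theorem 3).

We then show that our binary guarantee is exactly optimal among statistical query algorithms (Theorem 8), and that $K$ grades require at least $K$ comparisons (Theorem 9). These results bear on the choice between deep and shallow judgments [16]. One judged pair per query is enough for consistency, but efficient learning needs more depth.

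## 2 Related work

Halfspaces are efficiently learnable when all labels are flipped at the same rate [2]. If the rate varies with the example and is at most $\eta$, which is called Massart noise, polynomial-time algorithms reach error $\eta+\epsilon$ [7, 5, 4, 11]. Efficient statistical query algorithms cannot do better [8, 14]. Applied to document pairs, these algorithms give no useful guarantee, since a comparison of equally relevant documents is a fair coin. Diakonikolas et al. [9] consider lists whose expected rewards are sorted by a linear function, and guarantee an advantage over choosing an item at random. We know of no earlier efficient algorithm that approaches the optimal ranking risk under query-dependent noise and arbitrary document distributions.

We borrow two algorithmic ideas from [5, 9, 4, 11]. One is to search for directions that separate the current weights from the target. The other is to weight examples by their inverse margin. The cancellation rules of Sections 4.2 and 4.4 are, to our knowledge, new.

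Estimating polynomials of a latent parameter from a few observations per individual is a standard device [15]. Aiyer and Shao [1] study repeated comparisons under heterogeneity, and use polynomial approximation in their lower bound. Our model reduces to repeated comparisons when each query has only two documents. Most of our algorithmic work concerns the general case, in which documents need never repeat.

Our hard instances adapt those of Diakonikolas and Kane [8] and Nasser and Tiegel [14], which modify the center of a periodic distribution and pass to polynomial features. Hiding one label distribution in a mixture of others appears in [10]. The Fourier argument descends from [3].

## 3 Background and Notation

A query $Q$ is drawn from an arbitrary distribution. Given $Q=q$, documents are iid triples $(X,Y,\tilde Y)$. The features satisfy $X\in\mathbb R^d$ and $\|X\|\le1/2$, the grade is $Y\in\{0,\dots,K-1\}$ with $K\ge2$, and the noisy label is $\tilde Y\in[0,1]$. We write $\mathbb E_q$ for expectation given $Q=q$, and use primes for a second document of the same query. We make two assumptions.

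* **Monotone noise.** $\mathbb E_q[\tilde Y\mid X,Y]=p_q(Y)$ for an unknown non-decreasing function $p_q$.
* **Margin.** There are a known $\mu\in(0,1]$ and an unknown $w^*$ with $\|w^*\|\le1$ such that, almost surely, $Y>Y'$ implies $\langle w^*,X-X'\rangle\ge\mu$.

The document distribution, the thresholds between grades and the noise may all depend arbitrarily on $q$. We abbreviate $p=p_q(Y)$ and $p'=p_q(Y')$.

A *comparison* is a triple $(X,X',C)$, where $C\in\{\pm1\}$ has conditional mean $\tilde Y-\tilde Y'$. For binary labels, $C$ names the preferred document and breaks ties at random. A *record* consists of $r$ independent comparisons from one random query, and the learner receives iid records. A record can be simulated from $2r$ labeled documents.

The noisy pairwise risk of a scorer $f$ is $\tilde L(f)=\frac12\mathbb E[1-C\operatorname{sgn}(f(X)-f(X'))]$, where $\operatorname{sgn}0=0$. It is minimized by $w^*$, and the excess risk is $R(f)=\mathbb E R_Q(f)$, where

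$$R_q(f)=\tfrac12\,\mathbb E_q\big[\,|p-p'|-(p-p')\operatorname{sgn}(f(X)-f(X'))\big].$$

We identify $w$ with the scorer $\langle w,\cdot\rangle$. By uniform convergence [6], ERM over linear scorers drives $R$ to zero even when $r=1$.

The *signal* of a query is $\lambda_q=2\,\mathbb E_q|p-p'|\in[0,1]$. A constant scorer has $R_q=\lambda_q/4\le1/4$.

When $K=2$, let $X^+$ and $X^-$ be independent relevant and irrelevant documents of $q$. The clean AUC loss is

$$L_q(f)=\tfrac12\mathbb E_q[1-\operatorname{sgn}(f(X^+)-f(X^-))],$$

with $L_q=0$ if one class is absent. Then $R_q=\lambda_qL_q/2$. If the classes are balanced and each label is kept with probability $\gamma_q$, then $\lambda_q=2\gamma_q-1$, the factor that appears in [12].

A statistical query (SQ) algorithm [13] reaches the data through an oracle. Each call specifies a $[-1,1]$-valued function of a record, and the oracle returns its mean up to a tolerance.

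**Definition (floor).** A number $v$ is a *floor* for a loss on a class of problems if the following holds for all $\epsilon,\beta>0$ and infinitely many $d$. Every SQ algorithm that makes at most $d^\beta$ calls of tolerance at least $d^{-\beta}$ has expected loss at least $v-\epsilon$ on some problem in the class with dimension $d$ and margin $1/d$. The algorithm may be randomized and may output any scorer.

## 4 Efficient noise tolerance

In this section, we reduce learning to the design of update rules. We then construct such rules, first for binary relevance and then for graded relevance. Running times count arithmetic operations.

### 4.1 Update rules

Call a quantity attached to $q$ *estimable from $j$ comparisons* if it is the mean, given $Q=q$, of an explicit bounded function of $j$ comparisons. A sum of such quantities needs no extra comparisons. A product is estimated by giving each factor its own comparisons.

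**Lemma 1.** *For $\|w\|\le1$, let $F_q(w),G_q(w)\in\mathbb R^d$ be estimable from one record, with estimators of norm at most $M$. Let $F,G$ be their averages over queries, and assume that $\langle G(w),w^*\rangle\ge0$ for all $w$. For any $\tau>0$, using $\operatorname{poly}(M/\tau)$ records we can compute a random $\hat w$ such that*

$$\mathbb E\big[\langle F(\hat w),w^*-\hat w\rangle+(-\langle G(\hat w),\hat w\rangle)_+\big]\le\tau .$$

*Proof.* We use online gradient ascent [17] from $w_1=0$, with $n$ steps of size $\eta=1/(2M\sqrt n)$. At step $i$, estimate $k_i=\langle G(w_i),w_i\rangle$ by an average $\hat k_i$ over $n$ fresh records, so that $\mathbb E|\hat k_i-k_i|\le M/\sqrt n$. From one more record, form

$$g_i=\hat F(w_i)+\mathbf 1\{\hat k_i<0\}\hat G(w_i).$$

Let $w_{i+1}$ be the projection of $w_i+\eta g_i$ onto the unit ball. Summing the inequalities

$$\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-2\eta\langle g_i,w^*-w_i\rangle+4\eta^2M^2$$

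gives $\frac1n\sum_i\langle g_i,w^*-w_i\rangle\le2M/\sqrt n$. Moreover,

$$\mathbf 1\{\hat k_i<0\}\langle G(w_i),w^*-w_i\rangle\ge-k_i\mathbf 1\{\hat k_i<0\}\ge(-k_i)_+-|\hat k_i-k_i|.$$

So a uniformly random iterate satisfies the claim once $3M/\sqrt n\le\tau$. ∎

The same proof gives an SQ algorithm, by requesting each coordinate of $F/M$ and $G/M$ with tolerance $O(\tau/(M\sqrt d))$.

We now define the building blocks of our rules. Fix $w$, and write $Z=X-X'$ and $t=\langle w,Z\rangle$. The *cell* of $x$ is the integer $\lfloor4\langle w,x\rangle/\mu\rfloor$. There are $H\le6/\mu$ cells. A pair is *near* if its cells differ by at most one, and *far* otherwise. Near pairs have $|t|<\mu/2$, and far pairs have $\mu/4<|t|\le1$.

For a symmetric set $S$ of far pairs, let

$$D(S)=2\mathbb E_q[C\mathbf 1_S\operatorname{sgn}t],\qquad V(S)=2\mathbb E_q\Big[C\mathbf 1_S\frac Z{|t|}\Big],\qquad V_0=2\mathbb E_q[C\mathbf 1_{\rm near}Z].$$

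Each is estimable from one comparison, with an estimator of norm at most $8/\mu$. Put $\xi=\mathbb E_q[|p-p'|\mathbf 1_{\rm near}]$. The two assumptions give $(p-p')\langle w^*,Z\rangle\ge\mu|p-p'|$, and therefore

$$\langle V(S),w\rangle=D(S),\qquad\langle V(S),w^*\rangle\ge\mu|D(S)|,\qquad\langle V_0,w^*-w\rangle\ge\mu\xi.\tag{1}$$

*Remark.* Up to scaling and rounding, $V_0$ is the negative gradient of a ramp loss, which is label-symmetric in the sense of [12]. It pushes documents of different grades into different cells. The remaining rules put the cells in order.

### 4.2 Three comparisons sort a query up to reversal

Let $K=2$. The key observation is that a cell containing a single grade has either the highest or the lowest mean label in its query. Its comparisons with lower cells and with higher cells therefore have opposite signs. This lets us combine them, with nonnegative coefficients, into an update orthogonal to $w$.

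Let $\zeta$ be the probability that $(X^+,X^-)$ is near, and set

$$\chi_q=\lambda_q\big(\zeta+L_q(w)(1-L_q(w))\big).$$

**Proposition 2.** *There is an $F_q(w)$, estimable from three comparisons with norm $\operatorname{poly}(1/\mu)$, such that $\langle F_q(w),w^*-w\rangle\ge(\mu\chi_q/9)^3$ for all $q$ and $w$.*

*Proof.* For a cell $B$, let $S_B^{\rm lo}$ be the set of far pairs whose lower-scored document is in $B$. Define $S_B^{\rm hi}$ likewise using the higher-scored document. Set $F_q=10\mu^{-2}V_0+V_1$, where

$$V_1=\sum_B D(S_B^{\rm lo})\Big[D(S_B^{\rm lo})V(S_B^{\rm hi})-D(S_B^{\rm hi})V(S_B^{\rm lo})\Big].$$

By (1), $\langle V_1,w\rangle=0$. Write $\lambda=\lambda_q$ and $L=L_q(w)$. We may assume $\lambda>0$, since otherwise both sides of the claim vanish.

For the rest of the proof, $Z$, $t$ and all probabilities refer to the pair $(X^+,X^-)$. Pairs of equal grade contribute nothing to $D$ or $V$, so $D(S)=\lambda\mathbb E[\mathbf 1_S\operatorname{sgn}t]$ and $V(S)=\lambda\mathbb E[\mathbf 1_SZ/|t|]$. In particular,

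$$\mu\lambda\,\mathbb P(S)\le\langle V(S),w^*\rangle\le4\lambda/\mu.\tag{2}$$

Call the pair *right* if it is far with $t>0$, and *wrong* if it is far with $t<0$. Let $g$ and $e$ be the probabilities of these events, so that $g+e+\zeta=1$. Let $g_B,e_B$ be their probabilities given $X^+\in B$, and let $P_B=\mathbb P(X^+\in B)$. Define $g'_B,e'_B,P'_B$ in the same way using $X^-$. Then

$$D(S_B^{\rm lo})=\lambda(P'_Bg'_B-P_Be_B),\qquad D(S_B^{\rm hi})=\lambda(P_Bg_B-P'_Be'_B),$$

and $\mathbb P(S_B^{\rm lo})=P'_Bg'_B+P_Be_B$. Since $g_Bg'_B+e_Be'_B\le1$,

$$-D(S_B^{\rm lo})D(S_B^{\rm hi})\ge\lambda^2\big(P_B^2g_Be_B+(P'_B)^2g'_Be'_B-P_BP'_B\big).$$

Let $\Xi=\sum_B(P_Bg_Be_B+P'_Bg'_Be'_B)$. Drop the nonnegative contribution of the terms $D(S_B^{\rm lo})^2V(S_B^{\rm hi})$. Using (2), the bound $\sum_BP_BP'_B\le\zeta$, and then convexity, we get

$$\frac{\langle V_1,w^*\rangle}{\lambda^3}\ge\mu\sum_B\big[(P_Bg_Be_B)^3+(P'_Bg'_Be'_B)^3\big]-\frac{4\zeta}\mu\ge\frac{\mu\,\Xi^3}{(2H)^2}-\frac{4\zeta}\mu .$$

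Since $\xi=\lambda\zeta/2$, the term $10\mu^{-2}V_0$ contributes at least $5\lambda\zeta/\mu$. So

$$\langle F_q,w^*-w\rangle\ge(\lambda\mu)^3(\zeta+\Xi^3/144).\tag{3}$$

It remains to relate $\Xi$ to $L$. Draw independent pairs $(X_1^+,X_1^-)$ and $(X_2^+,X_2^-)$. With probability $ge$, the first is right and the second is wrong. On this event, consider the cross pair $(X_1^+,X_2^-)$.

* It may be near, which has probability at most $\zeta$.
* If it is wrong, then $X_1^+$ is right against $X_1^-$ and wrong against $X_2^-$. This has probability at most $\sum_BP_Bg_Be_B$.
* If it is right, then $X_2^-$ is right against $X_1^+$ and wrong against $X_2^+$. This has probability at most $\sum_BP'_Bg'_Be'_B$.

Hence $ge\le\zeta+\Xi$. Also $L(1-L)\le(e+\zeta)(g+\zeta)=ge+\zeta$. It follows that

$$\big(\zeta+L(1-L)\big)^3\le(3\zeta+\Xi)^3\le108\zeta+4\Xi^3\le9^3(\zeta+\Xi^3/144).$$

Together with (3), this proves the claim. ∎

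By Lemma 1, three comparisons per query make $\mathbb E[\lambda_QL_Q(1-L_Q)]$ as small as we like in polynomial time.

### 4.3 Correcting the reversals

Define

$$\kappa_r(\lambda)=\frac{1+T_r(1+2\lambda)}2=\cosh^2\big(r\operatorname{arsinh}\sqrt\lambda\big),$$

so that $\Phi_r=\max_{\lambda\in[0,1]}\lambda/(2\kappa_r(\lambda))$. Substituting $\lambda=x^2/r^2$ shows that $r^2\Phi_r\to\frac12\max_x(x/\cosh x)^2=0.2196\ldots$.

**Theorem 3.** *Let $K=2$, $r\ge3$ and $\epsilon\in(0,1)$. There is an algorithm, running in time $d\cdot\operatorname{poly}(2^r/(\mu\epsilon))$, whose output satisfies*

$$\mathbb E\big[\kappa_r(\lambda_Q)\,L_Q(\hat w)\big]\le1+\epsilon .$$

*In particular, $\mathbb E R(\hat w)\le(1+\epsilon)\Phi_r$.*

*Proof.* Let $\varphi(u)=1-T_r(1-2u)=\sum_{j=1}^r\varphi_ju^j$. This polynomial lies in $[0,2]$ on $[0,1]$ and is negative for $u<0$. So $\varphi(u)/u$ is a polynomial of degree $r-1$ that is nonnegative on $[-1,1]$.

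All roots of $T_r(1+2v)$ are negative, so its coefficients are positive. This gives $\sum_j|\varphi_j|2^j\le T_r(5)\le10^r$. In particular, $\varphi$ is $10^r$-Lipschitz on $[-1,1]$.

Let $S$ be the set of all far pairs, and put

$$u_q=D(S),\qquad G_q=\frac{\varphi(u_q)}{u_q}\,V(S).$$

This is estimable from $r$ comparisons, with norm at most $8\cdot10^r/\mu$. By (1), $\langle G_q,w^*\rangle\ge0$ and $\langle G_q,w\rangle=\varphi(u_q)$. Apply Lemma 1 with $F_q$ from Proposition 2. By Jensen's inequality, the output satisfies

$$\mathbb E\chi_Q\le9\tau^{1/3}/\mu,\qquad\mathbb E\varphi(u_Q)\ge-\tau.\tag{4}$$

Now fix $q$ and $w$. Let $U=-\lambda_q$ with probability $L_q$, and $U=\lambda_q$ otherwise. Then $|u_q-\mathbb EU|\le\lambda_q\zeta$ and $\mathbb E|U-\mathbb EU|=4\lambda_qL_q(1-L_q)$. So

$$\begin{aligned}\varphi(u_q)&\le(1-L_q)\varphi(\lambda_q)+L_q\varphi(-\lambda_q)+4\cdot10^r\chi_q\\&\le2-2\kappa_r(\lambda_q)L_q+4\cdot10^r\chi_q .\end{aligned}$$

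Take expectations and use (4) with $\tau=(\mu\epsilon/(36\cdot10^r))^3$ to obtain the first claim. The second follows from $R_q=\lambda_qL_q/2\le\Phi_r\kappa_r(\lambda_q)L_q$. ∎

**Corollary 4.** *If every query has signal at least $\lambda$, then the same algorithm has clean AUC loss $\mathbb EL_Q(\hat w)\le8e^{-r\sqrt\lambda}$.*

*Proof.* The function $\kappa_r$ is increasing, and $\kappa_r(\lambda)\ge e^{r\sqrt\lambda}/4$ on $[0,1]$. ∎

For fixed $\lambda$, clean loss $\epsilon$ thus takes $O(\log(1/\epsilon))$ comparisons per query and time $d\cdot\operatorname{poly}(1/(\mu\epsilon))$.

The guarantee also covers listwise metrics. By a union bound, a fresh list of $n$ documents is perfectly sorted with probability at least $1-n^2\,\mathbb EL_Q(\hat w)$. On that event, its clean NDCG, MAP and ERR are all optimal.

### 4.4 Graded relevance

With more than two grades, a cell can lie strictly between its neighbors, and the sign relation of Section 4.2 fails. We use the pigeonhole principle instead. Among $K+1$ cells that each contain one grade, two have the same mean label. The updates along the path between them sum to a vector orthogonal to $w$.

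**Theorem 5.** *Let $K\ge2$ and $\alpha,\epsilon\in(0,1)$. There is an algorithm that uses*

$$r=O\Big(\frac{K^4}{\alpha^2}\log\frac K{\alpha\epsilon}\Big)$$

*comparisons per query, runs in time $d\cdot(K/(\mu\alpha\epsilon))^{\operatorname{poly}(K)}$, and outputs $\hat w$ with $\mathbb P(R_Q(\hat w)>\alpha)\le\epsilon$. The probability is over training and a fresh query. In particular, $\mathbb ER(\hat w)\le\alpha+\epsilon$.*

*Proof.* Set

$$b=\frac\alpha{K^2},\quad\tau=\frac{b\epsilon}{24},\quad\theta=\frac b{6(H+2)},\quad\sigma=\theta^{K+2},\quad N=\binom{K+1}2 .$$

Fix $q$ and $w$. Let $\pi_B$ be the probability of cell $B$, and let $\bar p_B$ be the mean of $p$ in it. For intervals of cells $I<J$, write $D(I,J)$ and $V(I,J)$ for $D(S)$ and $V(S)$, where $S$ consists of the far pairs with one document in each interval.

Jensen's inequality gives

$$\mathbb E_q\big[|p-\bar p_B|\,\big|\,X\in B\big]\le\xi/\pi_B^2.\tag{5}$$

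*Step 1: an update that removes oscillation.* A *chain* is a sequence of cells $B_0<\dots<B_K$ in which consecutive cells differ by at least two. For a chain and $i<j$, define

$$d_{ij}=\tfrac14D(B_i,B_j)\prod_{l\ne i,j}\pi_{B_l}=(\bar p_{B_j}-\bar p_{B_i})\prod_{l=0}^K\pi_{B_l},$$

$$U_{ij}=\sum_{k=i+1}^j\tfrac14V(B_{k-1},B_k)\prod_{l\ne k-1,k}\pi_{B_l}.$$

Both are estimable from $K$ comparisons, and both vanish if the chain has an empty cell. Let $\Delta=\min_k|d_{k-1,k}|$. By (1), $\langle U_{ij},w\rangle=d_{ij}$ and $\langle U_{ij},w^*\rangle\ge\mu\Delta$.

By (5), each $\bar p_{B_l}$ is within $\xi/\pi_{B_l}^2$ of one of the $K$ values of $p_q$. Two cells of the chain share this value, so their means differ by at most $2\xi/\min_l\pi_{B_l}^2$. They also differ by at most one. Hence some pair satisfies $d_{ij}^2\le2\xi$.

For a number $0<\delta\le\mu\sigma/(N+2)$ to be chosen, give the chain the update

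$$W=\Omega\sum_{i<j}\frac{U_{ij}}{d_{ij}^2+\delta^2},\qquad\Omega=\prod_{k=1}^Kd_{k-1,k}^{\,2N+2}\prod_{i<j}(d_{ij}^2+\delta^2).$$

The denominators cancel, so $W$ is estimable from $O(K^4)$ comparisons. Suppose that $2\xi\le\delta^2$. Using the pair found above and the bound $|x|/(x^2+\delta^2)\le1/(2\delta)$,

$$\langle W,w^*-w\rangle\ge\Omega\sum_{i<j}\frac{\mu\Delta-|d_{ij}|}{d_{ij}^2+\delta^2}\ge\Omega\,\frac{\mu\Delta-N\delta}{2\delta^2}.$$

If $\Delta\ge\sigma$, the right side is at least $\Omega\ge\Omega_0$, where $\Omega_0=\sigma^{K(2N+2)}\delta^{2N}$. It is negative only if $\Delta<N\delta/\mu$. Since $\Omega\le2^N\Delta^{2N+2}$, it is always at least $-2^NN(N/\mu)^{2N+2}\delta^{2N+1}$.

This error has one more power of $\delta$ than $\Omega_0$. We can therefore choose $\delta\ge(\mu\alpha\epsilon/K)^{\operatorname{poly}(K)}$ so that the errors of all the at most $H^{K+1}$ chains sum to at most $\tau\Omega_0$.

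Let $V_1$ be the sum of $W/\Omega_0$ over all chains, and let $M_1$ bound the norm of its estimator. Set

$$F_q=\frac{2(1+2M_1)}{\mu\delta^2}V_0+V_1 .$$

Call $q$ *regular* if $2\xi\le\delta^2$ and every chain has $\Delta<\sigma$. Then

$$\langle F_q,w^*-w\rangle\ge\mathbf 1\{q\text{ is not regular}\}-\tau.\tag{6}$$

When $2\xi\le\delta^2$, this follows from the bounds above. When $2\xi>\delta^2$, the first term of $F_q$ contributes at least $1+2M_1$ by (1), and the second at least $-2M_1$.

*Step 2: a regular query with large risk has a large inversion.* Let $q$ be regular, so that $\xi\le\theta^3$. Call a cell *heavy* if $\pi_B\ge\theta$. Scan the heavy cells in increasing order. Mark the first as a *leader*, and mark a new leader whenever the mean label differs from that of the last leader by at least $\theta$.

Adjacent heavy cells have means within $\xi/(2\theta^2)<\theta$, so consecutive leaders are not adjacent. Any $K+1$ consecutive leaders would thus form a chain with $\Delta\ge\sigma$. So there are at most $K$ leaders.

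Cut the cells just before each leader other than the first. This gives at most $K$ intervals $I_1<I_2<\cdots$, with probabilities $\pi_1,\pi_2,\dots$. Let $\hat p$ be the step function whose value $\hat p_i$ on $I_i$ is the mean label of its leader. Light cells have total mass at most $H\theta$, so (5) gives

$$\mathbb E_q|p-\hat p|\le(H+2)\theta=b/6.$$

Replacing $p$ by $\hat p$ in the definitions of $R_q$ and $D$ yields

$$R_q(w)\le\frac b3+\sum_{i<j}2\pi_i\pi_j(\hat p_i-\hat p_j)_+,\qquad D(I_i,I_j)\le4\pi_i\pi_j(\hat p_j-\hat p_i)+\frac{2b}3+2\xi .$$

If $R_q(w)>\alpha$, some term of the sum is at least $b$. Since $\xi\le b/6$, that pair has $D(I_i,I_j)\le-b$.

*Step 3: an update that removes large inversions.* Use $r_0$ comparisons of a record to form the empirical version $\hat D(I,J)$ for all intervals $I<J$. View a far pair as the point (lower cell, higher cell). Then $\hat D(I,J)$ is twice the difference of two empirical frequencies of the rectangle $I\times J$, one for each sign of $C\operatorname{sgn}t$.

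By the Vapnik–Chervonenkis inequality [6, Theorem 12.5], the largest error of either frequency exceeds $x$ with probability at most $8(r_0+1)^4e^{-r_0x^2/32}$. So with $r_0=O(b^{-2}\log(1/(b\tau)))$, all the $\hat D(I,J)$ are accurate to $b/4$ with probability at least $1-\tau$.

If the smallest $\hat D(I,J)$ is at most $-b/2$, use one more comparison to estimate the corresponding $V(I,J)$. Otherwise return zero. Let $G_q$ be the mean of the result.

By (1), $\langle G_q,w^*\rangle\ge0$. When the estimates are accurate, any selected pair has $D\le-b/4$, and a pair is selected whenever some pair has $D\le-b$. Since $|D|\le1$, Step 2 gives

$$\langle G_q,w\rangle\le\tau-\tfrac b8\,\mathbf 1\{q\text{ is regular and }R_q(w)>\alpha\}.\tag{7}$$

Finally, apply Lemma 1. By (6) and (7), its output satisfies $\frac b8\,\mathbb P(R_Q(\hat w)>\alpha)\le3\tau$, which is the claim. The norms and costs of all the estimators are within the stated time bound. ∎

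## 5 Lower bounds

We first show that a mixture of misranked queries can be hidden whenever correctly ranked queries can imitate its comparisons. We then apply this to two different mixtures.

### 5.1 Hiding misranked queries

Consider queries with $m$ candidate documents. A *profile* $\omega=(\pi,p)$ consists of a distribution $\pi$ on $[m]$ and a vector $p\in[0,1]^m$ with at most $K$ distinct entries. Document $i$ has a Bernoulli$(p_i)$ label, and its grade is the rank of $p_i$ among those entries. The profile is *sorted* if $p_1\le\dots\le p_m$.

Let $P_\omega$ be the law of a record in which documents are represented by their indices. Let $\ell(\omega,\sigma)\in[0,1]$ be any loss of a weak order $\sigma$ on $[m]$. We extend $P$ and $\ell$ linearly to finitely supported signed measures on profiles, and write $|\cdot|$ for total variation norm.

**Lemma 6.** *Let $\Sigma$ be a finite set of sorted profiles. Let $\mathsf b,\mathsf c$ be nonnegative measures on $\Sigma$, and let $\mathsf a$ put weights $a_y>0$ on profiles $\omega_1,\dots,\omega_N$. Suppose that each $P_{\omega_y}$ is in the span of $\{P_\omega:\omega\in\Sigma\}$, and that*

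$$P_{\mathsf a}+P_{\mathsf b}=P_{\mathsf c}.$$

*Then $\min_\sigma\ell(\mathsf a+\mathsf b,\sigma)/|\mathsf a+\mathsf b|$ is a floor for problems whose queries have only these profiles.*

The proof uses the following construction. Give $\{0,\dots,s-1\}^k$ the uniform measure, and let $t$ now denote the sum of the coordinates. Let $\Pi$ be the orthogonal projection onto the span of the functions of at most $k-2$ coordinates. For a multiple $t_0$ of $s$, define

$$E_y=\{t=t_0+y\}\quad(0\le y\le N),\qquad E=E_1\cup\dots\cup E_N,\qquad E_*=\{s\mid t,\ t\ne t_0\}.$$

**Lemma 7.** *Fix $k\ge3$, $N\ge1$ and $\delta\in(0,1)$. For all large $s$, there are $t_0$ and functions*

$$f_y=s\mathbf 1_{E_*\cup E_y}+\mathbf 1_{E^c}\,g_y\qquad(0\le y\le N)$$

*with the following properties.*

1. *$\delta/2\le g_0\le2\delta$, and $0\le g_y\le2\delta^2$ for $y\ge1$.*
2. *Each $\Pi f_y$ is a constant in $[1,1+\delta]$.*
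3. *$\mathbb E[s\mathbf 1_{E_*}]\le1-1/(3\sqrt k)$.*

*Proof.* Averaging $f=s\mathbf 1\{s\mid t\}$ over any one coordinate gives $1$. So $\Pi f=1$, and under the density $f$ the coordinates are uniform and pairwise independent. Under this density, Chebyshev's inequality places $t$ in an interval of length $s\sqrt k$ with probability at least $2/3$. The interval contains at most $2\sqrt k$ multiples of $s$. Taking $t_0$ to be the most likely one gives property 3.

By inclusion–exclusion, $\Pi$ is a signed sum of at most $3^k$ conditional expectations, each of which averages out at least two coordinates. With $\rho=3^kN/s$, this gives $\|\Pi(\mathbf 1_Eg)\|_\infty\le\rho\|g\|_\infty$ for every $g$.

Averaging $s(\mathbf 1\{t=v\}-\mathbf 1\{t=v+1\})$ over one coordinate leaves $\mathbf 1\{t'=v-s+1\}-\mathbf 1\{t'=v+1\}$, where $t'$ is the sum of the other coordinates. A second average has absolute value at most $1/s$. By telescoping, $\psi_y=s(\mathbf 1_{E_0}-\mathbf 1_{E_y})$ satisfies $\|\Pi\psi_y\|_\infty\le\rho$.

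Put $\delta_0=\delta$, and $\delta_y=\delta^2$ for $y\ge1$. For large $s$, the contraction principle gives a solution of

$$g_y=\delta_y+\Pi\psi_y+\Pi(\mathbf 1_Eg_y).$$

It satisfies $\Pi g_y=g_y$, and $\|g_y-\delta_y\|_\infty\to0$ as $s\to\infty$. This gives property 1. Finally, $f_y=f-\psi_y+g_y-\mathbf 1_Eg_y$, so $\Pi f_y=1+\delta_y$. ∎

*Proof of Lemma 6.* Fix $\beta$ and a small $\epsilon$. By adding the same small measure to $\mathsf b$ and $\mathsf c$, we may assume that both are positive on all of $\Sigma$. Normalize so that $|\mathsf a+\mathsf b|=1$.

Choose signed measures $\mathsf e_y$ on $\Sigma$ with $P_{\mathsf e_y}=a_yP_{\omega_y}$. For $z\in\mathbb R^N$ and a small $\eta\le\epsilon$, define

$$\mathsf c(z)=\begin{cases}\mathsf b+\sum_yz_y\mathsf e_y&\text{if }\|z\|_\infty\le\eta,\\ \mathsf c+\sum_y(z_y-1)\mathsf e_y&\text{if }\|z-\mathbf 1\|_\infty\le\eta.\end{cases}$$

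In both cases $P_{\mathsf c(z)}=P_{\mathsf b}+\sum_yz_ya_yP_{\omega_y}$. Take $\eta$ small enough that $\mathsf c(z)\ge0$, and that $|\mathsf c(z)-\mathsf b|\le\epsilon$ in the first case.

Let $J=\lceil6\sqrt k\log(1/\epsilon)\rceil$, with $k$ so large that $k-1>6\beta JN$. Next choose $\delta$ sufficiently small, and then $s$ as in Lemma 7. All of these stay fixed as $n\to\infty$.

*The queries.* The secret is a $k$-subset $S$ of $[n]$. A query consists of a matrix $x\in\{0,\dots,s-1\}^{J\times n}$ and a profile. Let $x^j$ be row $j$ restricted to the columns in $S$, and let $F_y(x)=\prod_jf_y(x^j)$.

We define a measure on queries through its density with respect to uniform $x$.

* Suppose that some $x^j$ lies in $E_y$ with $y\ge1$. Then $F_{y'}(x)=0$ for all $y'\ne y$. Give the profile $\omega_y$ weight $a_yF_y(x)$. If this happens for two values of $y$, all weights are zero.
* Otherwise $F_0(x)>0$. Let $z_y=F_y(x)/F_0(x)$ and use the weights $F_0(x)\mathsf c(z)$.

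In the second case, each ratio $f_y/f_0$ is within $2\delta$ of one on $E_*$, and at most $4\delta$ elsewhere. For small $\delta$, the vector $z$ is therefore within $\eta$ of $\mathbf 1$ if all rows lie in $E_*$, and within $\eta$ of zero otherwise. So $\mathsf c(z)$ is defined.

In both cases, the joint density of $x$ and the record is

$$F_0(x)P_{\mathsf b}+\sum_{y\ge1}a_yF_y(x)P_{\omega_y}.\tag{8}$$

Its total mass does not depend on $S$, and lies in $[1,1+\epsilon]$ for small $\delta$. We normalize by this mass.

Our measure on queries is within $O(\epsilon)$ in total variation of the *ideal* measure, which gives $\omega_y$ weight $a_yF_y$ and adds $F_0\mathsf b$. To see this, note that the two have the same $x$-marginal and agree in the first case. The event that all rows lie in $E_*$ has mass at most $(1-\frac1{3\sqrt k}+2\delta)^J\le\epsilon$. Everywhere else they differ by at most $2\epsilon F_0$.

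*The features.* For $y\ge1$, let $h_y(x)=\prod_j(t(x^j)-t_0-y)^2$. This nonnegative integer vanishes exactly when some row lies in $E_y$. Let $Y_y(i)$ be the grade of document $i$ in $\omega_y$, and give document $i$ the score

$$(NK+1)\,i\prod_yh_y+\sum_yY_y(i)\prod_{y'\ne y}h_{y'} .$$

If only $h_y$ vanishes, the scores are a positive integer multiple of the grades of $\omega_y$. If none vanishes, they increase by at least one with each $i$, which agrees with every sorted profile. So on every query of positive weight, the scores separate the grades by at least one.

The scores are polynomials in $x$ of degree at most $2JN$, and their coefficient vectors have norm bounded independently of $n$. Give document $i$ the features $e_i\otimes(1,x)^{\otimes2JN}$, where $e_i$ is the $i$th basis vector of $\mathbb R^m$. These have dimension $d=\Theta(n^{2JN})$ and norm $O(\sqrt d)$. After rescaling, the margin is $\Omega(d^{-1/2})$, which exceeds $1/d$ for large $n$.

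*The oracle.* Draw $S$ uniformly. By property 2, $F_y-\mathbb EF_y$ is a combination of characters of $\mathbb Z_s^{J\times n}$ that involve at least $k-1$ columns, all of them in $S$. Any fixed character has this property with probability at most $(k/n)^{k-1}$. By Cauchy–Schwarz and Parseval, every fixed $\phi$ with $|\phi|\le1$ satisfies

$$\mathbb E_S\big(\mathbb E_x[\phi\,(F_y-\mathbb EF_y)]\big)^2\le\|F_y\|_2^2\,(k/n)^{k-1}=O(n^{-(k-1)}).\tag{9}$$

Define a reference law by replacing each $F_y$ in (8) by its mean. The oracle answers according to this law whenever the tolerance permits, and truthfully otherwise.

Fix the random bits of the algorithm and run it on the reference answers. Its calls and output do not depend on $S$. By (9), Markov's inequality and a union bound, the true run differs from this one with probability $O(d^{3\beta}n^{-(k-1)})=o(1)$.

The output induces a weak order $\sigma(x)$ on $[m]$. Its loss under the ideal measure is

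$$\mathbb E_x\Big[F_0\,\ell(\mathsf b,\sigma(x))+\sum_{y\ge1}a_yF_y\,\ell(\omega_y,\sigma(x))\Big].$$

By (9), replacing each $F_y$ by its mean changes the average of this over $S$ by $o(1)$. Those means are at least one. So the expected loss, averaged over $S$, is at least $\min_\sigma\ell(\mathsf a+\mathsf b,\sigma)-O(\epsilon)-o(1)$. Some $S$ attains this bound. ∎

### 5.2 The binary guarantee is optimal

**Theorem 8.** *Let $K=2$ and $r\ge1$.*

1. *$\Phi_r$ is a floor for the excess risk $R$.*
2. *Let $0<\lambda\le1/2$. On problems in which every query has signal at least $\lambda$, the number $\min\{1/2,e^{-4r\sqrt\lambda}\}$ is a floor for the clean AUC loss.*

*If records reveal all $2r$ individual labels, both statements hold with $2r$ in place of $r$.*

*Proof.* For $u\in[-1,1]$, consider the profile with two equally likely documents and $p=(\frac{1-u}2,\frac{1+u}2)$. It has signal $|u|$ and is sorted when $u\ge0$. Its law $P_u$ is a polynomial in $u$ of degree at most $r$, or at most $2r$ if the labels are revealed. We treat the first case; the second is identical.

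Fix $\lambda\in(0,1]$ and $\lambda_0\in[0,1)$. Let $u_0<\dots<u_r$ be the points of $[\lambda_0,1]$ at which

$$A(u)=T_r\Big(\frac{1+\lambda_0-2u}{1-\lambda_0}\Big)$$

equals $\pm1$, so that $A(u_j)=(-1)^j$. Let $\alpha_j$ be the Lagrange coefficients for evaluation at $-\lambda$ from these nodes. Then $P_{-\lambda}=\sum_j\alpha_jP_{u_j}$, and $\alpha_j$ has sign $(-1)^j$. Interpolating the polynomials $1$, $u$ and $A$ gives

$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_ju_j=-\lambda,\qquad\sum_j|\alpha_j|=A(-\lambda).$$

Apply Lemma 6 with $\mathsf a$ a unit mass at $-\lambda$, and with $\mathsf b$ and $\mathsf c$ the negative and positive parts of $(\alpha_j)$. Then $|\mathsf a+\mathsf b|=(1+A(-\lambda))/2$.

For the first claim, take $\lambda_0=0$, so that $|\mathsf a+\mathsf b|=\kappa_r(\lambda)$. Ranking document 2 first costs $\lambda/2$. Ranking document 1 first costs $\frac12\sum_{\alpha_j<0}|\alpha_j|u_j\ge\lambda/2$. A tie costs the average of the two. So $\lambda/(2\kappa_r(\lambda))$ is a floor for every $\lambda$.

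For the second claim, take $\lambda_0=\lambda$. If $|\mathsf b|<1$, add the same mass to $\mathsf b$ and $\mathsf c$ until $|\mathsf b|=1$. Every order now has total AUC loss at least one, which gives the floor $\min\{1/2,\,2/(1+A(-\lambda))\}$. Finally, $A(-\lambda)\le T_r(1+8\lambda)$ and $\kappa_r(4\lambda)\le e^{4r\sqrt\lambda}$. ∎

Theorems 3 and 8 match exactly for every $r\ge3$. With Corollary 4, they also show that $\Theta(\lambda^{-1/2}\log(1/\epsilon))$ labels per query are necessary and sufficient for clean AUC loss $\epsilon\le1/4$ by an SQ algorithm that is polynomial in $d$ and $1/\mu$.

*Remark.* An SQ method that only averages functions of one labeled pair faces the floor $\Phi_2=1/16$. This applies to the SQ implementation of gradient descent on any pointwise or pairwise loss, including the symmetrized losses of [12].

### 5.3 At least as many comparisons as grades are needed

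**Theorem 9.** *If $1\le r<K$, then $1/4$ is a floor for the excess risk $R$.*

*Proof.* Let $\mathsf a$ be the uniform distribution on profiles with $\pi$ uniform and $p\in\{0,1\}^m$. Under $\mathsf a$, every weak order has excess risk $(1-1/m)/4$. It therefore suffices to satisfy the hypotheses of Lemma 6 with $|\mathsf b|=O(1/m)$, and then let $m$ grow. Constants below depend only on $r$.

The probability of a record $(i_l,j_l,c_l)_{l\le r}$ is

$$\prod_{l=1}^r\pi_{i_l}\pi_{j_l}\frac{1+c_l(p_{i_l}-p_{j_l})}2.\tag{10}$$

This is a polynomial of degree at most $r$ in the increments $p_{i+1}-p_i$. Such a polynomial is determined by its values at the points whose coordinates are nonnegative multiples of $1/r$ with sum at most one. With $p_1=0$, these points are sorted profiles with at most $r+1\le K$ values.

So every $P_\omega$ is a linear combination of laws of sorted profiles. If $p$ has at most $r$ nonzero increments, interpolating in those increments alone gives a combination of total weight $O(1)$.

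For $U\subseteq[m]$, let $P^U$ be the law of a record when $p_i$ is a fair bit for each $i\in U$ and $p_i=1/2$ otherwise. Put

$$\Delta_W=\sum_{U\subseteq W}(-1)^{|W\setminus U|}P^U,\qquad\text{so that}\qquad P_{\mathsf a}=\sum_{W\subseteq[m]}\Delta_W.$$

Expand (10) in the variables $p_i-1/2$. A monomial survives in $\Delta_W$ only if its variables are exactly those in $W$, each to an even power. Hence $\Delta_W=0$ when $|W|>r/2$. Moreover, $\Delta_W$ is supported on records in which every document of $W$ appears at least twice.

Let $|W|=j$ with $1\le j\le r/2$. Define $\Delta_W(v)$ as above, but with $\pi$ giving mass $v$ to each document of $W$ and spreading the rest uniformly over the other documents. This is a polynomial in $v$ of degree at most $2r$, and it is divisible by $v^{2j}$.

Interpolate $\Delta_W(v)/v^{2j}$ at $2r+1$ fixed points of $(0,1/r]$ and evaluate at $v=1/m$. This writes $\Delta_W$ as a combination of laws of profiles, with total weight $O(m^{-2j})$. Each of those profiles has at most $2j\le r$ nonzero increments. So we can replace them by sorted profiles at the cost of a constant factor.

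There are at most $m^j$ sets of size $j$. Summing over $W$ gives $P_{\mathsf a}=P^\emptyset+P_{\mathsf e}$, where $\mathsf e$ is a signed measure on sorted profiles with $|\mathsf e|=O(1/m)$. Let $\mathsf b$ be its negative part. Let $\mathsf c$ be its positive part plus a unit mass on the constant profile, whose law is $P^\emptyset$. Taking $\Sigma$ to be the set of all sorted profiles used above, Lemma 6 completes the proof. ∎

## 6 Conclusion

We showed that a linear ranker with a margin can be learned in polynomial time when each query has its own unknown class-conditional noise. For any fixed number of grades, the required number of comparisons per query depends only on the target accuracy. For binary relevance, we determined exactly what an efficient SQ algorithm can guarantee from $r\ge3$ comparisons.

Our lower bounds are unconditional, but apply only to SQ algorithms. Our algorithms require a margin, and we have not optimized their polynomial running times or tested them experimentally.

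For $K\ge3$, the exact floor remains open, as does the question of whether the exponent of the running time must grow with $K$. For $K=2$, the case $r=2$ is unresolved, and when individual labels are visible our bounds differ by a factor of two in the number of labels per query.

## References

[1] S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

[2] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[4] G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851, 2025.

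[5] S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

[6] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[7] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075, 2019.

[8] I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. arXiv:2012.09720, 2020.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

[10] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[11] I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. arXiv:2501.09691, 2025.

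[12] D. Haddad. Noise tolerance of learning to rank under class-conditional label noise. arXiv:2208.02126, 2022.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[14] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818, 2022.

[15] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[16] E. Yilmaz and S. Robertson. Deep versus shallow judgments in learning to rank. *SIGIR*, 2009.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
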